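# Dimension reduction in $L_p$ with exponent below one third

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $1<p<\infty$, $p\ne2$, $0<\varepsilon\le1$ and $n\ge16$. We prove that any $n$ points of a real $L_p$ space embed with distortion $1+\varepsilon$ into $\ell_p^d$, where
$$\log d\le C_p\,\varepsilon^{-1}(\log n)^{\alpha(p)}(\log\log n)^2,\qquad \alpha(p)=\frac{|p-2|}{2p+|p-2|}<\frac13 .$$
The embedding is in general nonlinear.

## 1 Introduction

Johnson and Lindenstrauss showed that $O_D(\log n)$ Euclidean coordinates represent any $n$ points of a Hilbert space with distortion $D>1$, and asked about other spaces [11]. For $L_p$ with $1<p<\infty$ and $p\neq2$, a bound of the form $n^{o(1)}$ was obtained only recently, in the OpenAI preprint [15]. That bound is $\exp(O((\log n)^{\gamma}))$, with an exponent $\gamma$ that tends to one at both ends of the range of $p$. We lower the exponent for every $p\ne2$ and keep it below $1/3$ throughout.

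Scalars are real. Write $d_p(n,D)$ for the smallest $d$ with the following property: each $n$-point subset $X$ of an $L_p$ space has a map $h:X\to\ell_p^d$ such that
$$\|x-y\|_p\le\|h(x)-h(y)\|_p\le D\|x-y\|_p\qquad(x,y\in X).$$

**Theorem 1.1.** *Let $1<p<\infty$, $p\neq2$, and set*
$$\alpha(p)=\begin{cases}\dfrac{2-p}{2+p},&1<p<2,\\[2mm] \dfrac{p-2}{3p-2},&2<p<\infty.\end{cases}$$
*There is $C_p<\infty$ such that, for all $n\ge16$ and $0<\varepsilon\le1$,*
$$d_p(n,1+\varepsilon)\le\exp\!\Big(C_p\,\varepsilon^{-1}(\log n)^{\alpha(p)}(\log\log n)^2\Big).\tag{1.1}$$

In particular, for fixed $1<p<\infty$ and $D>1$, we have $d_p(n,D)\le\exp((\log n)^{1/3})$ once $n$ is large. Since $C_p$ does not depend on $\varepsilon$, dimension $n^{o(1)}$ also suffices for distortion $1+(\log n)^{-2/3}$. We make no claim that $\alpha(p)$ is optimal, and $C_p$ may blow up as $p\to1$ or $p\to\infty$.

### 1.1 Earlier results and the size of the exponent

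Ball [2] embedded any $n$ points of $L_p$ isometrically in $\binom n2$ coordinates. For $p<2$, Schechtman [17] reduced this to $O_{p,D}(n)$ at fixed distortion $D>1$. The closest result to ours is [15, Theorem 1.1]:
$$d_p(n,D)\le\exp\big(C_{p,D}(\log n)^{\gamma(p)}\big),$$
where $\gamma(p)=2-p$ for $p<2$ and $\gamma(p)=1-2/p$ for $p>2$. The two exponents compare as follows.

| $p$ | $\to1$ | $3/2$ | $3$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\gamma(p)$ | $1$ | $1/2$ | $1/3$ | $1/2$ | $1$ |
| $\alpha(p)$ | $1/3$ | $1/7$ | $1/7$ | $1/5$ | $1/3$ |

Let $\beta=|1/2-1/p|$ be the exponent in Lewis's bounds for Euclidean distances and projection constants of subspaces of $L_p$ [13]. Then
$$\alpha(p)=\frac{\beta}{1+\beta}<\beta\le\frac{\gamma(p)}2 .$$

In the other direction, polynomial dimension is necessary at $p=1$ [6], and linear maps cannot give dimension reduction when $p\neq2$ [12]. For $p>2$, Naor and Ren [14] proved a lower bound of order $(\log n/(\log\log n)^2)^{p/2}$ at fixed distortion. We do not improve the lower bounds.

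### 1.2 Method and organization

As in [15], the aim is to truncate the increments of the coordinate functions while keeping them increments of functions on $X$. That paper restores consistency by one global projection. We work instead through the distance scales one at a time.

At a scale where the number of nearby points drops by a factor of at most $e^m$, we can smooth the coordinates at a cost of about $m^\beta$. The costs at different scales do not accumulate, because in each coordinate they arise at essentially different magnitudes. Each point sees only $O(m^{-1}\log n)$ scales with a larger drop. These may be skipped, at the price of raising the truncation level by one step each time. Balancing $m^\beta$ against $m^{-1}\log n$ gives the exponent $\beta/(1+\beta)$.

Section 2 chooses random centres as in Calinescu–Karloff–Rabani [7] and Fakcharoenphol–Rao–Talwar [9], using Cohen's least-element lists [8]. The telescoping of volume ratios used later also appears in [9]. Section 3 combines Poisson sampling, used for this purpose in [15], with Maurey's empirical method [16].

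Section 4 proves the estimate for one scale. It joins Ball's use of resolvents and uniform convexity [3] to the entropy argument of Gurel-Gurevich, Nachmias and Sachdeva [10]. The passage from weighted averages to all pairs follows [15].

Sections 5 and 6 contain the main new step, a multiscale truncation in the spirit of the Lipschitz truncation of Sobolev functions [1]. Section 7 inserts it into the overlapping ramp of [15, Section 7.1].

Logarithms are natural. The letter $C$ denotes constants depending only on $p$. Until the last paragraph of the proof, $n$ is assumed large in terms of $p$.

## 2 Finite coordinates and random centres

By Ball's theorem [2], we may assume $X\subset\ell_p(\Omega)$ with $\Omega$ finite. Translate and rescale so that $0\in X$ and $\operatorname{diam}X\le1$. Balls $B(x,r)$ are closed and taken in $X$. Absolute values and maxima of vectors are coordinatewise.

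For a function $h$ on $X$ and a pair $e=xy$ of distinct points, write
$$\Delta_eh=h(x)-h(y),\qquad\nabla_eh=\Delta_eh/\|x-y\|_p .$$
We omit $e$ when the pair is fixed. Put $\alpha=\alpha(p)$ and
$$L=\log n,\quad Q=L^3,\quad R=Q^2,\quad r_j=R^{-j},\quad\rho_j=r_j/Q .$$

**Lemma 2.1 (Random centres).** *There are jointly defined random maps $c_j:X\to X$, $j\ge0$, such that in every outcome*
$$\|x-c_j(x)\|_p\le r_j,\qquad\sum_j\frac{\|x-c_j(x)\|_p}{r_j}\le CL,\tag{2.1}$$
*and such that, for all $x,y\in X$,*
$$\sum_jr_j\,\mathbb P\big(c_j(x)\ne c_j(y)\big)\le CL\|x-y\|_p.\tag{2.2}$$

*Proof.* Given an ordering of $X$, call $z$ a *record* of $x$ if it is strictly closer to $x$ than all its predecessors are. List the points by nondecreasing distance from $x$. The $i$th point can be a record only if it precedes the first $i-1$. Under a uniformly random ordering these events are independent, with probabilities $1/i$. The number $N(x)$ of records therefore satisfies $\mathbb E2^{N(x)}\le n+1$. Fix an ordering with $\sum_x2^{N(x)}\le n(n+1)$, so that $N(x)\le CL$ for every $x$.

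Let $s$ be uniform in $[1/2,1]$, and let $c_j(x)$ be the first point of $B(x,sr_j)$. It is a record of $x$. Each record contributes at most $2$ to the sum in (2.1), by summing a geometric series.

If $c_j(x)\ne c_j(y)$ and $z$ is the earlier of the two, then $sr_j$ lies between $\|x-z\|_p$ and $\|y-z\|_p$. Thus $sr_j$ belongs to a set of measure at most $(N(x)+N(y))\|x-y\|_p$ that does not depend on $j$. The intervals $[r_j/2,r_j]$ are disjoint, and (2.2) follows. ∎

## 3 From bounded increments to an embedding

**Lemma 3.1 (Sampling criterion).** *Let $K\ge2$ and $0<\varepsilon\le1$. Suppose that countably many functions $\psi_i:X\to\mathbb R$ and weights $\nu_i>0$ satisfy, for every pair $e$,*
$$\sup_i|\nabla_e\psi_i|\le K,\qquad\sum_i\nu_i|\nabla_e\psi_i|\le K,\qquad\mu_e:=\sum_i\nu_i|\nabla_e\psi_i|^p\ge1 .$$
*Then there is $h:X\to\ell_p^d$, with $d\le(KL/\varepsilon)^C$, such that $\big|\|\nabla_eh\|_p^p-\mu_e\big|\le\varepsilon\mu_e$ for every $e$.*

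*Proof.* Let $0<\theta\le1/2$, let the $N_i$ be independent Poisson variables with means $\theta\nu_i$, and put $W=\sum_iN_i(\psi_i-\psi_i(0))$. The series converges absolutely almost surely.

Fix $e$, and write $a_i=\nabla_e\psi_i$, $V=\nabla_eW$ and $\bar V=K^{-1}\sum_iN_i|a_i|$. Then $|V|\le K\bar V$, and
$$\mathbb Ee^{\bar V}=\exp\Big(\theta\sum_i\nu_i(e^{|a_i|/K}-1)\Big)\le e^{2\theta}\le1+4\theta.\tag{3.1}$$
Put $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$ and $s=\min\{1,p-1\}$. For $|a|\le K$,
$$|\varphi(a+V)-\varphi(a)|\le CK^{p-1}(e^{\bar V}-1)^s .$$
The Poisson identity $\mathbb EN_i\varphi(V)=\theta\nu_i\mathbb E\varphi(V+a_i)$ gives $\mathbb E|V|^p=\theta\sum_i\nu_ia_i\mathbb E\varphi(V+a_i)$. By (3.1) and Jensen's inequality,
$$\big|\mathbb E|V|^p-\theta\mu_e\big|\le CK^p\theta^{1+s}.$$
Choose $\theta=(\varepsilon/(C'K^p))^{1/s}$, with $C'=C'(p)$ large enough that the right side is at most $\varepsilon\theta/2$.

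By (3.1), the $L_r$ norm of $|V|^p$ is at most $(CKr)^p$ for $r\ge2$. Take $d$ independent copies of $W$. The Marcinkiewicz–Zygmund inequality bounds the $L_r$ norm of the deviation of the empirical mean of $|V|^p$ by $C\sqrt{r/d}\,(Kr)^p$. Take $r=2L$. By Markov's inequality, the deviation is at most $C\sqrt{L/d}\,(KL)^p$ outside an event of probability at most $n^{-2}$.

This bound is below $\varepsilon\theta/2$ for some $d\le(KL/\varepsilon)^C$. By a union bound over the pairs, $h=(\theta d)^{-1/p}(W^{(1)},\dots,W^{(d)})$ works with positive probability. ∎

## 4 A smoothing kernel for one scale

**Lemma 4.1 (Smoothing).** *Let $1<q<\infty$, $m\ge1$, $\Gamma\ge2$ and $\rho>0$. Let $Y\subset\ell_q$ be finite with diameter at most $\Gamma\rho$, and let $T\subset Y$ satisfy $1\le\#T\le e^m$. There are probability vectors $\pi_y$ on $T$, for $y\in Y$, with barycentres $S(y)=\sum_{z\in T}\pi_y(z)z$, such that*
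$$\begin{aligned}\|S(y)-S(y')\|_q&\le C_q\,m^{|1/2-1/q|}\log(m\Gamma)\,\|y-y'\|_q,\\ \|\pi_y-\pi_{y'}\|_1&\le C_q\,m\,\|y-y'\|_q/\rho,\\ \|S(z)-z\|_q&\le\rho\qquad(z\in T).\end{aligned}$$
*The constant $C_q$ is bounded on compact subsets of $(1,\infty)$.*

*Proof.* Assume $\#Y\ge2$. In this proof $\nabla$ refers to the pairs and distances of $Y$. Fix strictly positive probability vectors $\sigma$ on the pairs and $\lambda$ on $T$. We first prove the three bounds on average.

*The resolvent.* Put $\mathcal E(h,h')=\sum_e\sigma_e\nabla_eh\,\nabla_eh'$. Call $h$ harmonic if $\mathcal E(h,h')=0$ whenever $h'$ vanishes on $T$. By the maximum principle there is a probability vector $\nu$ on $T$ such that every harmonic $h$ satisfies
$$\sum_{e=yy'}\sigma_e\frac{h(y)+h(y')}2=\sum_{z\in T}\nu_zh(z).$$
Let $\mu$ be the average of $\lambda$, $\nu$ and the uniform distribution on $T$. For $t>0$ and $g:T\to\mathbb R$, let $P_tg$ be the unique $h:Y\to\mathbb R$ such that
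$$\langle h-g,h'\rangle_\mu+t\,\mathcal E(h,h')=0\qquad\text{for all }h':Y\to\mathbb R.\tag{4.1}$$
The matrix of this system is positive definite with negative off-diagonal entries, so its inverse has positive entries. Moreover $P_tg$ is harmonic, $P_t1=1$, and $P_t$ is symmetric on $L_2(\mu)$. On vector-valued functions, $P_t$ acts coordinatewise.

*The entropy bound.* Let $k_z=P_t(\mathbf 1_z/\mu_z)$. Then $0<k_z\le1/\mu_z$, $\langle k_z,1\rangle_\mu=1$ and $P_tg=\sum_z\mu_zg(z)k_z$. Testing (4.1) with $\log k_z$ and using Jensen's inequality gives
$$t\,\mathcal E(k_z,\log k_z)=\log k_z(z)-\langle k_z,\log k_z\rangle_\mu\le\log(1/\mu_z)\le3m .$$
For $a,b>0$ we have $(a-b)^2\le\frac{a+b}2(a-b)(\log a-\log b)$. Since $k_z$ is harmonic and $\nu\le3\mu$, Cauchy–Schwarz yields
$$\sum_e\sigma_e|\nabla_ek_z|\le3\sqrt{m/t}.\tag{4.2}$$

*The gradient bound.* We claim that
$$\|\nabla P_t\|_{L_2(\mu;\ell_r)\to L_1(\sigma;\ell_r)}\le\frac{\kappa_r}{\sqrt t},\qquad\kappa_r=\begin{cases}(r-1)^{-1/2},&1<r\le2,\\3m^{1/2-1/r},&r>2.\end{cases}\tag{4.3}$$
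For $r\le2$, let $a^*$ be the gradient of $\frac12\|\cdot\|_r^2$ at $a$. It satisfies $\|a^*\|_{r'}=\|a\|_r$, where $r'$ is the conjugate exponent. The $2$-uniform convexity of $\ell_r$ [4] says that $\langle a-b,a^*-b^*\rangle\ge(r-1)\|a-b\|_r^2$. Testing (4.1) with $h^*$ gives
$$(r-1)t\,\|\nabla h\|_{L_2(\sigma;\ell_r)}^2\le\|g\|\|h\|-\|h\|^2\le\|g\|^2,$$
where the norms on the right are those of $L_2(\mu;\ell_r)$. This proves (4.3) for $r\le2$.

For $r=\infty$, (4.3) follows from (4.2) and the triangle inequality. The bounds for $r=2$ and $r=\infty$ also hold for complex-valued functions. The Riesz–Thorin theorem for mixed norms [5], applied in finitely many coordinates, gives the intermediate cases.

*The averaged estimates.* Let $f:Y\to\ell_q$ be the inclusion, so that $\|\nabla_ef\|_q=1$, and put $h_t=P_t(f|_T)$. For $g:T\to\ell_{q'}$, symmetry and (4.1) give $\langle g,f-h_t\rangle_\mu=t\,\mathcal E(P_tg,f)$. Hence, by (4.3),
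$$\|f-h_t\|_{L_2(\mu;\ell_q)}\le\kappa_{q'}\sqrt t.\tag{4.4}$$
Differentiating (4.1) shows that $\partial_th_t=t^{-1}P_t((h_t-f)|_T)$. Therefore
$$\|\nabla\partial_th_t\|_{L_1(\sigma;\ell_q)}\le\kappa_q\kappa_{q'}/t .$$
At $t_1=(\Gamma\rho)^2$, applying (4.3) to $f$ minus a point of $Y$ gives $\|\nabla h_{t_1}\|_{L_1(\sigma;\ell_q)}\le\kappa_q$.

Integrate down to $t_0=(\rho/(3\kappa_{q'}))^2$, and take $\pi_y(z)=\mu_zk_z(y)$ at time $t_0$, so that $S=h_{t_0}$. Together with (4.2) and (4.4), this gives
$$\sum_e\sigma_e\|\nabla_eS\|_q\le H_0,\qquad\sum_e\sigma_e\|\nabla_e\pi\|_1\le H_1,\qquad\sum_z\lambda_z\|S(z)-z\|_q\le\frac\rho{\sqrt3},$$
where $H_0=\kappa_q+2\kappa_q\kappa_{q'}\log(3\kappa_{q'}\Gamma)$ and $H_1=9\kappa_{q'}\sqrt m/\rho$. The last bound uses $\lambda\le3\mu$.

*Removing the weights.* The expression
$$\sum_e\sigma_e\Big(\frac{\|\nabla_eS\|_q}{5H_0}+\frac{\|\nabla_e\pi\|_1}{5H_1}\Big)+\sum_z\lambda_z\frac{\|S(z)-z\|_q}\rho$$
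is continuous, convex in $\pi$, and affine in $(\sigma,\lambda)$. Its minimum over $\pi$ is at most $2/5+1/\sqrt3<1$ for strictly positive weights, and hence for all weights by continuity. By the minimax theorem, a single $\pi$ makes it at most $1$ for all $(\sigma,\lambda)$. Taking point masses proves the lemma, since $\kappa_q\kappa_{q'}\le C_qm^{|1/2-1/q|}$. ∎

## 5 Truncation across scales

Set
$$m=L^{1-\alpha},\quad\ell=\lceil2L^\alpha\rceil,\quad H=L^\alpha\log L,\quad\eta=1/\log R,\quad q=p-\eta .$$
Note that $m^\beta=L^\alpha$ and $R^\eta=e$. This section and the next prove the following statement.

**Proposition 5.1 (Truncation).** *There are maps $g_k:X\to\mathbb R^\Omega$, $k\in\mathbb Z$, such that for every pair $xy$, with $v=(x-y)/\|x-y\|_p$,*
$$\Big\|\sum_k\big|\nabla g_k-v\mathbf 1_{\{|v|\le R^k\}}\big|\Big\|_p\le CH,\tag{5.1}$$
$$\|\nabla g_k\|_\infty\le R^{k+\ell+4}\qquad(k\in\mathbb Z),\tag{5.2}$$
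$$\sum_kR^{k(p-1)}\|\nabla(g_{k+1}-g_k)\|_1\le R^{\ell+C}.\tag{5.3}$$

A *slot* is a pair $(k,\omega)\in\mathbb Z\times\Omega$, consisting of a level and a coordinate. An *array* is a real function on the slots. We usually omit the slot from the notation. For an array $a$, put
$$\|a\|_*=\Big\|\sum_k|a_{k,\cdot}|\Big\|_p .$$
Write $[\zeta]_b$ for the point of $[-b,b]$ nearest to $\zeta\in\mathbb R$.

### 5.1 The run of a point

Let $U_0,U_1,\dots$ be uniform in $[0,1]$, independent of each other and of the centres. The *run* of $x$ is a sequence $c_0,\xi_0,c_1,\xi_1,\dots$, where $c_j=c_j(x)$ and $\xi_j\in\{0,1\}$. Step $j$ *succeeds* if $\xi_j=1$, and *fails* otherwise.

The objects in items 1–4 below depend only on the *history* $(c_0,\xi_0,\dots,\xi_{j-1},c_j)$. Two points with the same history therefore use the same objects. The functions among them are defined on $B_j=B(c_j,2r_j)$, which contains $x$ and all its later centres.

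1. Let $\theta_j$ be the number of failures before step $j$. In the slot $(k,\omega)$, put
$$\Lambda_j=R^{k+\theta_j},\qquad w_j=\Lambda_j\rho_j .$$
For an array $a$, put $\|a\|_{(j)}=\big(\sum_{k,\omega}\Lambda_j^\eta|a_{k,\omega}|^q\big)^{1/q}$.

2. Put $M_0=0$ and $M_j=4\max_{i<l\le j}Z_i(c_l)\in\mathbb R^\Omega$, where the $Z_i$ come from earlier steps. A slot is *ripe* at step $j$ if $\Lambda_j\le M_j(\omega)$. It is *closed* if it was ripe at an earlier successful step, and *open* otherwise. Put $b_j=0$ in ripe slots and $b_j=w_j$ in the others.

3. For $z\in B_j$, let $F_j(z)$ be the array that vanishes in closed slots and is given in open slots by
$$F_j(z)=[z_\omega-c_{j,\omega}]_{R^2w_j}-[z_\omega-c_{j,\omega}]_{b_j}.$$

4. Lemma 5.2 supplies a set $T\subset B(c_j,r_j)$ and probability vectors $\pi_z$ on $T$, for $z\in B_j$. Define the arrays
$$S_j(z)=\sum_{t\in T}(\pi_z(t)-\pi_{c_j}(t))F_j(t),\qquad u_j=F_j-S_j,\qquad o_j(z)=c_{j,\omega}+S_j(z),$$
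and the vector
$$Z_j(z)=\frac1{\rho_j}\Big(|z-c_j|+\sum_{t\in T}|\pi_z(t)-\pi_{c_j}(t)|\,|t-c_j|\Big)\in\mathbb R^\Omega .$$

5. Put $\chi_j(z)=\rho_j/\max\{\rho_j,\|u_j(z)\|_{(j)}\}$. Step $j$ succeeds exactly when $U_j\le\chi_j(x)$.

Informally, $\Lambda_j$ is the slope currently allowed in a slot, $M_j$ is the largest slope seen so far, and $o_j(z)$ is a smoothed version of $z_\omega$. Since $|F_j(t)|\le|t_\omega-c_{j,\omega}|$, we have
$$|z_\omega-o_j(z)|\le\rho_jZ_j(z)_\omega .\tag{5.4}$$
Define the *envelope* of the run by
$$A_x=|x|+4\sum_{0\le i\le l}Q^{l-i}|Z_i(x)-Z_i(c_l)|.\tag{5.5}$$
Because $Z_i(c_i)=0$, it satisfies $Z_j(x)\le A_x/4$ and $M_j\le A_x$ for every $j$.

**Lemma 5.2 (Choice of kernels).** *The sets $T$ and vectors $\pi_z$ can be chosen so that the following hold for every history that occurs in some run. For $z,z'\in B_j$ at distance $\delta$, with $\Delta=\Delta_{zz'}$,*
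$$\|\Delta F_j\|_{(j)}\le C\delta,\qquad\|\Delta o_j\|_{(j)}+\|\Delta u_j\|_{(j)}\le CH\|\Delta F_j\|_{(j)},\tag{5.6}$$
$$|\Delta o_j|\le R^3\Lambda_j\delta,\qquad|u_j(z)|\le3R^2w_j,\qquad\|\Delta Z_j\|_p\le R^2\delta/r_j.\tag{5.7}$$
*In every run, $\|A_x\|_p\le R^3$. For each $x$ there is a deterministic set of at most $\ell$ indices outside which $\chi_j(x)=1$. In particular, $\theta_j\le\ell$.*

*Proof.* We use induction on $j$. If (5.7) holds at step $i$, then the $(i,l)$ term of the sum in (5.5) has norm at most $Q^{i-l}R^2\|x-c_l\|_p/r_l$. By (2.1), these bounds add up to at most $CLR^2$. The terms with $i<j$ therefore give $\|M_j\|_p\le R^3$. Once the induction is complete, the same computation gives $\|A_x\|_p\le R^3$.

In each slot, $|\Delta F_j|\le|z_\omega-z'_\omega|$. Also $\Delta F_j=0$ unless $\Lambda_j\le W_\omega$, where
$$W=M_j+(|z-c_j|+|z'-c_j|)/\rho_j,\qquad\|W\|_p\le R^4 .$$
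Summing a geometric series in $k$, and applying Hölder's inequality with $q+\eta=p$, gives
$$\|\Delta F_j\|_{(j)}^q\le C\sum_\omega|z_\omega-z'_\omega|^qW_\omega^\eta\le C\delta^q\|W\|_p^\eta\le C\delta^q .$$
As $F_j(c_j)=0$, the set $F_j(B_j)$ lies in a space isometric to $\ell_q$ and has diameter at most $CQ\rho_j$.

Call $z\in B(c_j,r_j)$ *heavy* if $\#B(z,r_{j+1})\ge e^{-m}\#B_j$. Choose a maximal set of heavy points with mutual distances greater than $2r_{j+1}$. Their balls of radius $r_{j+1}$ are disjoint subsets of $B_j$, so there are at most $e^m$ of them. Let $T$ consist of these points and $c_j$.

Apply Lemma 4.1 to $F_j(T)\subset F_j(B_j)$, with parameters $m+1$, $\rho_j/4$ and $\Gamma=CQ$. Transfer the probability vectors to $T$ by choosing one preimage for each point of $F_j(T)$. Since $m^{|1/2-1/q|}\le m^{\beta+\eta}\le eL^\alpha$, we obtain (5.6). We also obtain
$$\|\pi_z-\pi_{z'}\|_1\le Q\delta/\rho_j,\qquad\|u_j(t)\|_{(j)}\le\rho_j/2\quad(t\in T).$$
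Together with $|F_j|\le R^2w_j$, this gives the first two bounds in (5.7). The third follows from $\|\Delta Z_j\|_p\le(1+Q^2)\delta/\rho_j$.

If $x$ is heavy, it lies within $2r_{j+1}=2\rho_j/Q$ of $T$. Then $\|u_j(x)\|_{(j)}\le\rho_j/2+CH\rho_j/Q\le\rho_j$, so $\chi_j(x)=1$. If $x$ is not heavy, then $B_j\subset B(x,r_{j-1})$ implies
$$\log\frac{\#B(x,r_{j-1})}{\#B(x,r_{j+1})}>m .$$
These logarithms sum over $j$ to at most $2L$, so the inequality holds for at most $2L/m\le\ell$ indices. ∎

### 5.2 Nested clipping

Fix a slot. If step $j$ succeeds and the slot is open at step $j$, put
$$\Pi_j^z(\zeta)=o_j(z)+[\zeta-o_j(z)]_{b_j}.$$
Otherwise let $\Pi_j^z$ be the identity. Along the run of $x$, define
$$\Phi_j^x(\zeta)=\big[\Pi_0^x\circ\cdots\circ\Pi_{j-1}^x(\zeta)\big]_{Rw_0},\qquad f_j(x)=\Phi_j^x(x_\omega).$$
The map $\Phi_j^x$ is $1$-Lipschitz, and it is constant in closed slots. A failure gives $w_{j+1}=w_j$, and a success gives $w_{j+1}=w_j/R$. By induction,
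$$\text{the range of }\Phi_j^x\text{ has length at most }2Rw_j.\tag{5.8}$$

Once $2r_j$ is less than the smallest distance in $X$, we have $c_j=x$ and $o_j(x)=x_\omega$. The arrays $f_j(x)$ thus stabilize at an array $f_\infty(x)$. We define
$$g_k(x)_\omega=\mathbb E f_\infty(x)_{k,\omega}.$$

### 5.3 The effect of one step

The next lemma converts the weighted $\ell_q$ bounds into bounds on sums over levels. Let $\Lambda_i>0$ be indexed by a countable set, and let $A\in[0,\infty)^\Omega$. Call a set of pairs $(i,\omega)$ *sparse under $A$* if it satisfies two conditions:

- all its members have $\Lambda_i\le A_\omega$;
- for each $\omega$ and each integer $s\ge0$, at most $2s+3$ members $(i,\omega)$ have $R^{-s-1}A_\omega<\Lambda_i\le R^{-s}A_\omega$.

**Lemma 5.3 (Sparse sums).** *Suppose $\|A\|_p\le2R^3$. If vectors $a_i\in\mathbb R^\Omega$ satisfy $|a_i|\le R^3\Lambda_i$ and are supported on a set that is sparse under $A$, then*
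$$\Big\|\sum_i|a_i|\Big\|_p\le C+C\Big(\sum_i\Lambda_i^\eta\|a_i\|_q^q\Big)^{1/q}.$$

*Proof.* At each $\omega$, the terms with $s\ge6$ sum to at most $CR^{-3}A_\omega$, so they contribute at most $C$ to the norm. The number of other terms is bounded by an absolute constant. The $p$th power of their sum is therefore at most
$$C\sum_i|a_{i,\omega}|^p\le CR^{3\eta}\sum_i\Lambda_i^\eta|a_{i,\omega}|^q .$$
Sum over $\omega$, and use $R^{3\eta}=e^3$ and $t^{1/p}\le1+t^{1/q}$. ∎

Let $I_j(x)$ be the indicator of the open slots that are ripe or satisfy $\Lambda_j<Z_j(x)_\omega$. Let $\mathcal F_j$ be the $\sigma$-field generated by all the centres and by $U_0,\dots,U_{j-1}$.

**Lemma 5.4 (Size of a step).** *The array $f_{j+1}(x)-f_j(x)$ vanishes wherever $\xi_jI_j(x)=0$, and*
$$|f_{j+1}(x)-f_j(x)|\le I_j(x)|u_j(x)|+e_j(x),\qquad\|e_j(x)\|_*\le4\rho_j/Q,\tag{5.9}$$
*for a nonnegative array $e_j(x)$. Moreover,*
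$$\mathbb E\big[\|f_\infty(x)-f_j(x)\|_*\mid\mathcal F_j\big]\le C\rho_j.\tag{5.10}$$

*Proof.* If $\xi_jI_j(x)=0$, then $\Pi_j^x$ fixes $x_\omega$, either by definition or by (5.4).

In an open slot with $|x_\omega-c_{j,\omega}|\le R^2w_j$, we have
$$x_\omega-o_j(x)=[x_\omega-c_{j,\omega}]_{b_j}+u_j(x),$$
so $\Pi_j^x$ moves $x_\omega$ by at most $|u_j(x)|$. For the remaining slots use (5.8), and take
$$e_j(x)=2Rw_j\mathbf 1_{\{R^2w_j<|x_\omega-c_{j,\omega}|\}}.$$
Its sum over $k$ is at most $4|x_\omega-c_{j,\omega}|/R$. This proves (5.9).

Apply Lemma 5.3, with index $k$, to $I_j(x)u_j(x)/\rho_j$ and $A=\max\{M_j,Z_j(x)\}$. It gives
$$\|I_j(x)u_j(x)\|_*\le C\big(\rho_j+\|u_j(x)\|_{(j)}\big).$$
Given $\mathcal F_j$, the step succeeds with probability $\chi_j(x)$. The conditional expectation of $\|f_{j+1}(x)-f_j(x)\|_*$ is thus at most $C\rho_j$. Summing over this and all later steps gives (5.10). ∎

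## 6 The truncation error

Fix distinct $x,y\in X$, put $\delta=\|x-y\|_p$, and let $\Delta=\Delta_{xy}$. Run both points with the same maps $c_j$ and the same variables $U_j$. Put $A=A_x+A_y$, so that $\|A\|_p\le2R^3$.

Let $\tau$ be the first step at which the two runs differ; it is bounded. Split $\{\tau=j\}$ into two events:

- $\mathcal C_j\in\mathcal F_j$, on which the centres differ;
- $\mathcal D_j\in\mathcal F_{j+1}$, on which the centres agree and the values of $\xi_j$ differ.

When the histories at step $j$ agree, (5.6) gives
$$\mathbb P(\mathcal D_j\mid\mathcal F_j)=|\chi_j(x)-\chi_j(y)|\le\|\Delta u_j\|_{(j)}/\rho_j\le CH\delta/\rho_j .$$
By Lemma 5.2, this probability is zero outside a deterministic set of at most $2\ell$ indices. Using also (2.2), we obtain
$$\sum_j\rho_j\mathbb P(\mathcal C_j)\le CL\delta/Q\le\delta,\qquad\sum_j\rho_j\mathbb P(\mathcal D_j)\le CH\ell\delta\le Q\delta.\tag{6.1}$$

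### 6.1 Active steps

Call a triple $(j,k,\omega)$ *active* if $j<\tau$, step $j$ succeeds, the slot $(k,\omega)$ is open at step $j$, and either the slot is ripe at step $j$ or
$$w_j<2\rho_iZ_i(z)_\omega\quad\text{for some }z\in\{x,y\}\text{ and some }j\le i<\tau.\tag{6.2}$$

The following count is the reason that the costs of different scales do not accumulate.

**Lemma 6.1 (Few active steps at each magnitude).** *With indices $(j,k)$ and magnitudes $\Lambda_j=R^{k+\theta_j}$, the set of active triples is sparse under $A$.*

*Proof.* A ripe triple has $\Lambda_j\le M_j(\omega)\le A_\omega$. Condition (6.2) gives
$$\Lambda_j<2R^{j-i}Z_i(z)_\omega\le R^{j-i}A_\omega.\tag{6.3}$$
So every active triple has $\Lambda_j\le A_\omega$.

Fix $\omega$ with $A_\omega>0$, fix $s\ge0$, and let $\Lambda$ be the unique power of $R$ in $(R^{-s-1}A_\omega,R^{-s}A_\omega]$. Each step has exactly one level of magnitude $\Lambda$.

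Suppose that $(j,k,\omega)$ is active and ripe, with magnitude $\Lambda$. A later triple $(j',k',\omega)$ of the same magnitude has $k'\le k$. Its slot was therefore ripe at the successful step $j$, and is closed at step $j'$. Hence at most one active triple of magnitude $\Lambda$ is ripe.

Now let $j$ be the first step with an active triple of magnitude $\Lambda$ that is not ripe, and take $i,z$ from (6.2). By (6.3), $i\le j+s$. If $j+2s+2\le l<\tau$, then $l>i$, and (5.5) gives
$$\Lambda<2R^{j-i}\Big(Z_i(c_l)_\omega+\tfrac14Q^{i-l}A_\omega\Big)\le\tfrac12M_l(\omega)+\tfrac12Q^{j-l}A_\omega\le\tfrac12M_l(\omega)+\tfrac12\Lambda .$$
Thus the slot of magnitude $\Lambda$ is ripe at every such step $l$. At most $2s+2$ active triples of this magnitude are therefore not ripe. ∎

**Lemma 6.2 (The common part of the runs).** *In each slot there is $\phi\in[0,1]$ such that*
$$\big|f_\tau(x)-f_\tau(y)-\phi\,(x_\omega-y_\omega)\big|\le\sum_{j\ \mathrm{active}}|\Delta o_j|,$$
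*with $\phi=1$ whenever $R^k>A_\omega$. Furthermore,*
$$|f_\infty(x)-f_\infty(y)|\le R^{k+\ell}(2R\rho_\tau+R^3\delta).\tag{6.4}$$

*Proof.* The point $\Pi_i^z(\zeta)$ lies between $\zeta$ and $o_i(z)$. By (5.4), for $z\in\{x,y\}$,
$$\big|\Pi_{j+1}^z\circ\cdots\circ\Pi_{\tau-1}^z(z_\omega)-z_\omega\big|\le\max_{j<i<\tau}\rho_iZ_i(z)_\omega,$$
where an empty maximum is zero.

Suppose that step $j<\tau$ succeeds and the slot is open, but the triple is not active. Then the right side is at most $w_j/2$, we have $|z_\omega-o_j(z)|\le w_j/2$, and $b_j=w_j$. So in the evaluation of $f_\tau(x)$ and $f_\tau(y)$, every inactive step fixes its argument.

At any step $j<\tau$, the difference $\Pi_j^x(\zeta)-\Pi_j^y(\zeta')$ is a convex combination of $\zeta-\zeta'$ and $\Delta o_j$. The outermost clipping multiplies a difference by a number in $[0,1]$. Hence $f_\tau(x)-f_\tau(y)$ is a convex combination of $0$, of $x_\omega-y_\omega$, and of the active $\Delta o_j$. If $R^k>A_\omega$, no step is active and $|x_\omega|,|y_\omega|\le Rw_0$, so we may take $\phi=1$.

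The same convexity, applied to equal arguments, gives
$$|\Phi_\tau^x(\zeta)-\Phi_\tau^y(\zeta)|\le\max_{j<\tau}|\Delta o_j|\le R^{k+\ell+3}\delta .$$
Since $f_\infty(z)$ lies in the range of $\Phi_\tau^z$, (5.8) now gives (6.4). ∎

### 6.2 The step at which the runs separate

Suppose the histories at step $j$ agree. Name the two points $z,z'$ so that $\chi_j(z)\ge\chi_j(z')$, and define the $\mathcal F_j$-measurable array
$$E_j=\Big(\frac{\chi_j(z)}{\chi_j(z')}-1\Big)I_j(z)|u_j(z)| .$$
The factor in parentheses is at most $\|\Delta u_j\|_{(j)}/\max\{\rho_j,\|u_j(z)\|_{(j)}\}$. By (5.6) and (5.7),
$$\|E_j\|_{(j)}\le\|\Delta u_j\|_{(j)},\qquad E_j\le R^3\Lambda_j\delta.\tag{6.5}$$

Given $\mathcal F_j$, the point $z$ alone succeeds with probability $\chi_j(z)-\chi_j(z')$, and both succeed with probability $\chi_j(z')$. Thus, slot by slot,
$$\mathbb E\big[\mathbf 1_{\mathcal D_j}I_j(z)|u_j(z)|\big]=\mathbb E\big[\mathbf 1_{\{j<\tau,\ \xi_j=1\}}E_j\big].\tag{6.6}$$
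On the event on the right, $E_j$ is supported on active triples. The cost of separating is in this way charged to the common successful steps.

### 6.3 Proof of Proposition 5.1

By (6.1), $\mathbb E\rho_\tau\le2Q\delta$. Taking expectations in (6.4) proves (5.2).

If $R^k>A_\omega$, then $I_j(x)=I_j(y)=0$ in this slot for all $j$. Lemma 5.4 then gives $f_\infty(x)=x_\omega$ and $f_\infty(y)=y_\omega$. Levels $k$ and $k+1$ can therefore differ only when $R^k\le A_\omega$. By (6.4), the left side of (5.3) is at most
$$\mathbb E\Big[2R^{\ell+1}\Big(\frac{2R\rho_\tau}\delta+R^3\Big)\sum_\omega\sum_{k:\,R^k\le A_\omega}R^{kp}\Big].$$
The double sum is at most $2\|A\|_p^p\le R^C$, and (5.3) follows.

For (5.1), write $f_\infty=f_\tau+(f_\infty-f_\tau)$ at both points. On $\mathcal C_j$, apply (5.10) at step $j$. On $\mathcal D_j$, apply (5.9) to the point that succeeds, and apply (5.10) to both points at step $j+1$. By (6.1), the contributions of (5.10) and of the arrays $e_j$ have total expected $\|\cdot\|_*$ norm at most $C\delta$. Lemma 6.2 and (6.6) therefore give, for the array $g=(g_k)$,
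$$\|\nabla g-(\mathbb E\phi)v\|_*\le C+\frac1\delta\,\mathbb E\Big\|\sum_{j\ \mathrm{active}}\big(|\Delta o_j|+E_j\big)\Big\|_* .\tag{6.7}$$

By Lemma 6.1, (5.7) and (6.5), Lemma 5.3 applies in every outcome to the active parts of $\Delta o_j/\delta$ and of $E_j/\delta$. With (5.6), it bounds the norm on the right of (6.7) by
$$C\delta+CH\Big(\sum_{j<\tau,\ \xi_j=1}\|\Delta F_j\|_{(j)}^q\Big)^{1/q}.$$
For the steps in this sum, $\Delta F_j$ is itself supported on active triples. Indeed, if $F_j(z)\ne0$ in a slot that is not ripe, then $w_j<|z_\omega-c_{j,\omega}|\le\rho_jZ_j(z)_\omega$. A second use of Lemma 6.1, followed by Hölder's inequality, gives
$$\sum_{j<\tau,\ \xi_j=1}\|\Delta F_j\|_{(j)}^q\le\sum_\omega|x_\omega-y_\omega|^qA_\omega^\eta\sum_{s\ge0}(2s+3)e^{-s}\le C\delta^q .$$
Consequently,
$$\|\nabla g-(\mathbb E\phi)v\|_*\le CH.\tag{6.8}$$

It remains to replace $\mathbb E\phi$ by $\mathbf 1_{\{|v|\le R^k\}}$. Nothing changes where $v_\omega=0$, so fix $\omega$ with $v_\omega\ne0$.

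At the levels with $R^{k+\ell+4}\le|v_\omega|$, the indicator is zero. By (5.2), these levels contribute at most $2|v_\omega|$ to the sum in (5.1).

At all other levels we use (6.8). If $R^k>\max\{A_\omega,|v_\omega|\}$, then both $\phi$ and the indicator equal one. The number of levels that remain is at most
$$\ell+5+\log_R^+(A_\omega/|v_\omega|)\le\ell+8+R^{-3}A_\omega/|v_\omega| .$$
The additional error thus has $\ell_p$ norm at most $\ell+10+R^{-3}\,\mathbb E\|A\|_p\le CH$. This proves (5.1). ∎

## 7 The dimension bound

*Proof of Theorem 1.1.* Let $J=\lceil C_0H/\varepsilon\rceil$, where $C_0$ is large in terms of $p$. For $a\in\mathbb Z$, form the ramp
$$G_a=\sum_{k=a}^{a+J-1}(g_{k+J}-g_k).$$
Fix a pair, and let $v$ be as in Proposition 5.1.

Suppose first that each $\nabla g_k$ is replaced by $v\mathbf 1_{\{|v|\le R^k\}}$. The $\omega$ coordinate of $\nabla G_a$ then becomes $v_\omega$ times the number of $k\in[a,a+J)$ with $R^k<|v_\omega|\le R^{k+J}$. For $v_\omega\ne0$, the nonzero values of this number, as $a$ varies, are $1,2,\dots,J,\dots,2,1$. Since $\|v\|_p=1$, the sum of $p$th powers over all $(a,\omega)$ is
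$$b=J^p+2\sum_{i=1}^{J-1}i^p\ge\frac{J^{p+1}}{p+1},$$
which is the same for every pair.

At each $\omega$, the error made by this replacement is the convolution of the error sequence in (5.1) with a sequence of $2J$ signs. By Young's inequality, its $\ell_p$ norm over all $(a,\omega)$ is at most $C(2J)^{1/p}H$. For large $C_0$ this is at most $\varepsilon b^{1/p}/10$. Hence
$$\Big(1-\frac\varepsilon{10}\Big)b^{1/p}\le\Big(\sum_a\|\nabla G_a\|_p^p\Big)^{1/p}\le\Big(1+\frac\varepsilon{10}\Big)b^{1/p}.\tag{7.1}$$

Put $\psi_{a,\omega}(x)=R^{-a}G_a(x)_\omega$ and $\nu_{a,\omega}=R^{ap}$. The moment $\mu_e$ in Lemma 3.1 is then $\sum_a\|\nabla_eG_a\|_p^p\ge1$. By (5.2),
$$|\nabla\psi_{a,\omega}|\le2JR^{2J+\ell+4}.$$
By (5.3),
$$\sum_{a,\omega}\nu_{a,\omega}|\nabla\psi_{a,\omega}|\le J\sum_a\sum_{k=a}^{a+2J-1}R^{k(p-1)}\|\nabla(g_{k+1}-g_k)\|_1\le2J^2R^{\ell+C}.$$

Lemma 3.1 therefore applies with $K=R^{CJ}$ and accuracy $\varepsilon/10$. By (7.1), the resulting map has distortion at most
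$$\Big(\frac{1+\varepsilon/10}{1-\varepsilon/10}\Big)^2\le1+\varepsilon .$$
Its dimension satisfies
$$\log d\le C\big(J\log R+\log L+\log(10/\varepsilon)\big)\le C\varepsilon^{-1}L^\alpha(\log L)^2 .$$

This proves (1.1) for all $n$ beyond a threshold that depends only on $p$. For smaller $n\ge16$, Ball's bound $d_p(n,1)\le\binom n2$ gives (1.1) after $C_p$ is increased. ∎
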